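# Multiwinner Voting with Smoothed Convex Preferences: Constantly Many Queries per Voter

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $k$ winners are to be chosen from a large pool of $m$ candidates, one would like to guarantee proportionality while asking each voter only a few questions. In a fixed dimension, $\mathcal O(\log k)$ queries per voter are known to suffice in large electorates whose approval regions are intervals or axis-parallel boxes. We consider general convex approval regions, accessed through point and hull queries. We assume that voters are drawn independently from a known distribution, and that each region is a sublevel set of an arbitrary smooth convex loss perturbed by a random affine function. For any candidate positions and $\Omega(k^3\log m)$ voters, we find a committee that provides PJR+ with probability 1, using a *constant* expected number of queries per voter. The constant depends on the dimension and on the smoothness and noise bounds, but on neither $m$ nor $k$. For fixed $\varepsilon>0$, the same holds for the $(1+\varepsilon)$-approximate core and EJR+. It holds for the exact core and EJR+ if a voter approves no candidate with at least constant probability. Without the perturbation, even Justified Representation can require $\Omega(m/k)$ queries per voter in the plane.

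## 1 Introduction

In approval-based *multiwinner voting*, $n$ voters select $k$ out of $m$ candidates. Axioms such as Justified Representation (JR), PJR+, EJR+ and core stability [1, 5] ask that sufficiently large groups of like-minded voters receive their share of the seats. These axioms refer to complete ballots. In participatory budgeting or online deliberation, however, complete ballots are usually out of reach.

Springham, Elkind, de Keijzer and Polukarov [19] showed that geometry can replace most of the missing information. In their Random Interval Voter model with $\sigma$ segments, $\mathcal O(\log(\sigma k))$ expected queries per voter suffice to find a committee that provides PJR+ with probability 1. They asked whether this extends beyond the line, and proposed the *$d$-dimensional Random Euclidean Voter model* ($d$-REV) for the purpose. In this model, each voter approves a random convex region. She can be asked whether it contains a given candidate, and whether it lies in a given polytope. They later treated axis-parallel boxes [20].

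Intervals and boxes have few parameters, each of which can be located by binary search. General convex regions do not. For $d\ge2$, describing one up to distance $\xi$ takes $\Theta(\xi^{-(d-1)/2})$ bits [6], and if the candidates lie on a circle, then every ballot is possible. This suggests that $d$-REV is too rich for efficient elicitation. We show that this is true in the worst case, but false once preferences are slightly perturbed.

**Our contributions.** We introduce *$L$-smooth* $d$-REV models (Definition 3). Each voter has an arbitrary convex loss function with a Lipschitz gradient, to which a random affine function is added. Every distribution over nonempty convex regions becomes $L$-smooth, for some $L$, after an arbitrarily small perturbation. For fixed $d$ and $L$, a known distribution, and arbitrary candidate positions, we prove the following.

1. A committee that provides PJR+ with probability 1 can be found with $\mathcal O(1)$ expected queries per voter, if $n\ge 36k^3\ln m$ (Theorem 2).
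2. A committee that, with probability 1, is in the $(1+\varepsilon)$-core and provides $(1+\varepsilon)$-EJR+ can be found with $\mathcal O(\varepsilon^{-d-3})$ expected queries per voter, if $n=\Omega(k\varepsilon^{-2}\log m)$. Both guarantees are exact when $\varepsilon\le\alpha+1/k$, where $\alpha$ is the probability of an empty ballot (Theorem 3).
3. The perturbation is needed. Without it, JR can require $\Omega(m/k)$ yes/no queries per voter for $d=2$. If only the constant term is random, JR can require $\Omega(k^{(d-5)/2})$ queries per voter for $d\ge6$ (Theorem 4).

The main geometric step is an isolation lemma. However the candidates are placed and weighted, those near the boundary of a perturbed region lie, on average, in very few small cells, apart from a set of small relative weight. The rest of the boundary never has to be learned. Our bounds concern queries only; we make no claims about running time.

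**Outline.** Sections 2 and 3 cover related work and definitions, and Section 4 presents the model. Section 5 develops the elicitation procedures. We apply them to PJR+ in Section 6 and to the core in Section 7. Section 8 contains the lower bounds, and Section 9 lists open questions.

## 2 Related Work

The closest works are the two papers of Springham et al. [19, 20]. We adopt their overall strategy: guess a committee from the distribution, verify it with few queries, and elicit all ballots if verification fails. For boxes, they obtain exact EJR+ with $\mathcal O(d\log(dk))$ queries per voter [20]. That result needs no perturbation, uses only axis-parallel queries through candidates, and extends to unknown distributions. Our results therefore do not subsume theirs. We differ in two main ways: (1) our regions do not belong to any family with finitely many parameters, and (2) our query bounds do not grow with $k$.

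For unrestricted ballots, Halpern et al. [8], Brill and Peters [5] and Kehne [12] obtain proportionality from sampled voters, with a positive probability of error. Imber et al. [10, 11] study possible and necessary winners when the partial information is given and cannot be extended by queries.

Becker, Greger and Peters [2] recently proved that the core is always non-empty. Section 7 relies on their theorem and adapts their payment certificates to partial ballots. The certificate that we use for PJR+ is a form of priceability [16, 5].

Our model is an instance of smoothed analysis [18]. The idea that a random linear term isolates optimal solutions is familiar from discrete optimisation [15, 3]. The proof of our isolation lemma uses Minty's parametrisation of monotone relations [14] and the sets of barycentres known as zonoid trimmed regions [13]. Labelling most points without any error is the goal of reliable learning [17]. Har-Peled, Jones and Rahul [9] study how to classify a given point set with respect to an unknown convex body, using a separation oracle.

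## 3 Preliminaries

An *election* consists of a set $V$ of $n$ voters, a set $C$ of $m$ candidates, a committee size $k<m$, and a ballot $A(v)\subseteq C$ for each voter $v$. A *committee* is a set $W\subseteq C$ of size $k$. We write $[k]=\{1,\dots,k\}$, and $w(S)=\sum_{c\in S}w_c$ for a vector $w$ indexed by $C$. We use $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball.

**Definition 1 (PJR+ [5]).** A committee $W$ provides *PJR+* if, for all $\ell\in[k]$ and $c\notin W$, every group of at least $\ell n/k$ voters who approve $c$ collectively approves at least $\ell$ members of $W$.

**Definition 2 (Core and EJR+ [1, 5]).** Let $\gamma\ge1$. A committee $W$ is in the *$\gamma$-core* if, for every nonempty $T\subseteq C$, fewer than $\gamma|T|n/k$ voters have $|A(v)\cap T|>|A(v)\cap W|$. It provides *$\gamma$-EJR+* if, for all $\ell\in[k]$ and $c\notin W$, fewer than $\gamma\ell n/k$ voters have $c\in A(v)$ and $|A(v)\cap W|<\ell$.

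For $\gamma=1$ these are the core and EJR+. JR is the case $\ell=1$ of EJR+, and it is implied by each of PJR+, EJR+ and the core.

**Fact 1 (Becker, Greger and Peters [2]).** *For every election and every quota $Q\in(\frac n{k+1},\frac nk]$, there are a committee $W$, reserves $r_v\ge0$, and payments $p_{vc}\in[0,r_v]$ for $c\in A(v)\cap W$, such that*

- *$r_v+\sum_c p_{vc}=1$ for every voter $v$;*
- *$\sum_v p_{vc}\le Q$ for every $c\in W$;*
- *$\sum_{v:\,c\in A(v)}r_v<Q$ for every $c\notin W$.*

*Such a committee is in the core and provides EJR+, and hence PJR+.*

## 4 The Smooth Random Euclidean Voter Model

Candidates occupy known, arbitrary positions in $[0,1]^d$. Approval regions are subsets of $I^d$, where $I=[-1,2]$.

**Definition 3.** A voter is described by a function $f:I^d\to\mathbb R$, a vector $g\in\mathbb R^d$ and a threshold $R\in\mathbb R$. Her region $A^*(v)$ and her ballot are given by
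$$h(x)=f(x)-\langle g,x\rangle-R,\qquad A^*(v)=\{x\in I^d:h(x)\le0\},\qquad A(v)=A^*(v)\cap C .$$
For $L\ge1$, a distribution $\mathcal D$ over triples $(f,g,R)$ is *$L$-smooth* if:

- **(S1)** $f$ is convex and differentiable, $|\nabla f|\le L$, and $\nabla f$ is $L$-Lipschitz;
- **(S2)** $|g|\le L$, and, given $f$, the vector $g$ has density at most $L$;
- **(S3)** given $(f,g)$, the threshold $R$ lies in any interval of length $x$ with probability at most $L\sqrt x$.

In an *$L$-smooth model*, the voters are drawn independently from a known $L$-smooth distribution.

We call $(f,g)$ the voter's *type*. The distribution of $f$ is unrestricted, and (S3) holds whenever $R$ has conditional density at most $L$. **Throughout, constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$ and $L$.**

*Example 1.* Suppose that a voter approves the points within distance $\rho$ of an ideal point $g\in I^d$, where $g$ has a bounded density and $\rho$ has a bounded density given $g$. Taking $f(x)=|x|^2/2$ and $R=(\rho^2-|g|^2)/2$ gives a smooth model. Models with a random position and radius were also suggested in [19].

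*Example 2.* Draw a nonempty compact convex set $K\subseteq I^d$ from an arbitrary distribution, and let $\sigma>0$. Put $f(x)=\operatorname{dist}(x,K)^2/2$. Draw $g$ uniformly from $\frac{\sigma^2}{16\sqrt d}\mathbb B$ and $R$ uniformly from $[\sigma^2/8,3\sigma^2/8]$. Then $K\subseteq A^*(v)\subseteq K+\sigma\mathbb B$, and the perturbed regions form an $L$-smooth model, with $L$ depending only on $d$ and $\sigma$.

We will often use the following consequence of (S3). For every nonempty $S\subseteq C$ and every $t\ge0$,
$$\Pr\Big[\,\big|\min_{c\in S}h(c)\big|\le2\cdot4^{-t}\ \Big|\ f,g\Big]\le2L\cdot2^{-t}.\tag{1}$$

### 4.1 Queries

We use the two queries of the $d$-REV model [19]. A *point query* asks whether $c\in A(v)$, for a candidate $c$. A *hull query* asks whether $A^*(v)$ lies in the convex hull of a finite subset of $I^d$. Apart from a test for emptiness, our hull queries only ask whether $A^*(v)$ lies on a given side of a hyperplane. The algorithm never observes $f$, $g$ or $R$.

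A *dialogue* is a sequence of queries to a voter, together with her answers. It *resolves* a point $x$ if all compact convex sets consistent with it agree on whether they contain $x$.

## 5 Eliciting Approximate Preferences

We first show that, for any weights on the candidates, a ballot can be determined cheaply up to a small *relative* weight. Let $\theta=1/(2d+3)$.

**Theorem 1.** *Consider an $L$-smooth model, and fix $w\in\mathbb R^C_{\ge0}$, $\eta>0$ and $\varepsilon\in(0,1]$. With probability 1, Algorithm 1 terminates and returns sets $A^-\subseteq A(v)\subseteq A^+$ with*
$$w(A^+\setminus A^-)\le\varepsilon\,(w(A^-)+\eta).$$
*If $X$ is its number of queries and $E$ is any event of probability $p$, then*
$$\mathbb E[X\mathbf 1_E]=\mathcal O\big(p^{\theta}\,\varepsilon^{-d-1}\log(2+w(C)/\eta)\big).$$

The factor $p^\theta$ will allow us to run expensive instances on rare groups of voters, even if these groups are unusually hard to elicit.

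Fix a small constant $\kappa$ with $1/\kappa\in\mathbb N$ and $2L\sqrt d\,\kappa\le1$. A *level-$j$ cell* is a cube of the grid with side $\kappa2^{-j}$ in $[0,1]^d$. A candidate on a common boundary is regarded as belonging to just one cell, consistently across levels. Since $h$ is $2L$-Lipschitz, it varies by at most $2^{-j}$ on a level-$j$ cell. It is also within $\mathcal O(4^{-j})$ of an affine function there, which yields the following primitive. The proof is in Appendix A.

**Lemma 1.** *If $\kappa$ is a sufficiently small constant, then a level-$j$ cell $Q$ can be **probed** with $(j+2)^{\mathcal O(1)}$ hull queries, so that every $x\in Q$ with $|h(x)|>4^{-j}$ is resolved.*

In Algorithm 1, $A^-$ denotes the candidates currently resolved as approved, and $A^+$ those not resolved as disapproved. A candidate is *open* if it is neither resolved nor abandoned. Each call uses only the answers to its own queries.

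> **Algorithm 1:** $\mathtt{sketch}(w,\eta,\varepsilon)$
>
> 1. In round $0$, probe every level-$0$ cell.
> 2. In rounds $j=1,2,\dots$, while there are open candidates:
>    - choose as few level-$j$ cells as possible so that the open candidates outside them have weight at most $\frac{\varepsilon}{2j^2}(w(A^-)+\eta)$;
>    - abandon the open candidates outside these cells, and probe the cells.
> 3. Return $A^-$ and $A^+$.

The boundary of a region can meet about $2^{(d-1)j}$ cells of level $j$. The next lemma shows that the expected number of cells that we need *decreases* with $j$.

**Lemma 2 (Isolation).** *Fix $w$, $\eta>0$, $\delta\in(0,1]$, $b_0\ge0$ and a level $j$, and let $s=2^{-j}$. Define*
$$b=w(\{c:h(c)<-s^2\}),\qquad \Sigma=\{c:|h(c)|\le s^2\}.$$
*Let $N$ be the least number of level-$j$ cells that contain all of $\Sigma$ except for weight at most $\delta(b+\eta)$. Then*
$$\mathbb E[N\mathbf 1_{b\le b_0}]=\mathcal O\big(s\,\delta^{-d-1}\log(2+b_0/\eta)\big).$$

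The idea is to consider the barycentre of the voter's most preferred $\beta$ units of weight. If $\Sigma$ is heavy and spread out, then there are many near-ties, and this barycentre is ambiguous. But the barycentre is a monotone function of $g$, so it can be very ambiguous for only a few values of $g$.

*Proof.* Condition on $f$, and write $\phi_g(c)=f(c)-\langle g,c\rangle$. For $0<\beta\le w(C)$, consider the probability vectors $\nu$ on $C$ with $\beta\nu\le w$. Call such a $\nu$ *good for $g$* if it minimises $\mathbb E_\nu\phi_g$ up to an additive $2s^2$. Let $Z_\beta(g)$ be the set of barycentres of good vectors, and let
$$V_\beta(g)=\operatorname{vol}(Z_\beta(g)+s\mathbb B).$$

*Step 1: $V_\beta$ is small on average.* Let $\nu$ and $\nu'$ be good for $g$ and $g'$, with barycentres $x$ and $x'$. Adding $\mathbb E_\nu\phi_g\le\mathbb E_{\nu'}\phi_g+2s^2$ and $\mathbb E_{\nu'}\phi_{g'}\le\mathbb E_\nu\phi_{g'}+2s^2$ gives $\langle g-g',x-x'\rangle\ge-4s^2$.

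Now suppose that $y\in Z_\beta(g)+s\mathbb B$, $y'\in Z_\beta(g')+s\mathbb B$ and $g+y=g'+y'$. Then
$$-|y-y'|^2=\langle g-g',y-y'\rangle\ge-4s^2-2s|y-y'|,$$
so $|y-y'|\le4s$. Thus, for each $z$, the points $y$ with $y\in Z_\beta(z-y)+s\mathbb B$ form a set of volume $\mathcal O(s^d)$. When $|g|\le L$, the point $z=g+y$ ranges over a bounded set. Changing variables from $(g,y)$ to $(z,y)$, we obtain
$$\int_{|g|\le L}V_\beta(g)\,dg=\mathcal O(s^d).\tag{2}$$

*Step 2: $V_\beta$ bounds $N$.* Let $\chi=\delta/(6d)$ and $\beta_i=\eta((1+\chi)^i-1)$. Fix $g$ and $R$ with $N>0$. Take the first $i\ge0$ with $\beta_i\ge b$, and put $\beta=\beta_{i+1}$ and $\Delta=\beta-b$. Then
$$\chi(b+\eta)\le\Delta\le3\chi(b+\eta).$$
In particular, $\Delta/\beta\ge\chi/2$. Since $N>0$, we also have $w(\Sigma)>\Delta$.

Let $Y$ be the convex set of barycentres of measures of mass $\Delta$ that are dominated by $w$ and supported on $\Sigma$. Take any such measure, add all the weight on $\{h<-s^2\}$, and divide by $\beta$. One of the resulting vectors $\nu$ minimises $\mathbb E_\nu\phi_g$, and their values differ by at most $2s^2$. Hence all of them are good. So $Z_\beta(g)$ contains a translate of $(\Delta/\beta)Y$, and
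$$\operatorname{vol}(Y+s\mathbb B)\le(2/\chi)^dV_\beta(g).$$

By John's ellipsoid theorem, $Y+s\mathbb B$ lies in a parallelepiped $\Pi$ whose volume is larger by at most a constant factor. The part of $\Sigma$ strictly beyond any facet of $\Pi$ has weight less than $\Delta$, as otherwise $Y$ would have a point beyond that facet. So $\Pi$ contains all of $\Sigma$ except for weight at most $2d\Delta\le\delta(b+\eta)$. Since $\Pi$ is convex and contains a ball of radius $s$, it meets $\mathcal O(\operatorname{vol}(\Pi)/s^d)$ cells. Therefore
$$N=\mathcal O\big(\delta^{-d}s^{-d}V_\beta(g)\big).\tag{3}$$

*Step 3: averaging.* Let $r_\beta(g)=\min\{r:w(\{\phi_g\le r\})\ge\beta\}$. For the $\beta$ chosen in Step 2 we have $b<\beta\le b+w(\Sigma)$, so $|R-r_\beta(g)|\le s^2$. For fixed $\beta$ and $g$, this has probability $\mathcal O(s)$ by (S3). By (2), (3) and (S2), each value of $\beta$ therefore contributes $\mathcal O(s\delta^{-d})$ to the expectation. When $b\le b_0$, only $\mathcal O(\delta^{-1}\log(2+b_0/\eta))$ values of $\beta$ can be chosen. ∎

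*Proof of Theorem 1.* After round $j$, every open candidate has $|h(c)|\le4^{-j}$. By (S3), almost surely no candidate has $h(c)=0$, so the algorithm terminates. Since $w(A^-)$ never decreases and $\sum_j1/(2j^2)<1$, the abandoned weight is always at most $\varepsilon(w(A^-)+\eta)$. This proves the first claim.

At the start of round $j\ge1$, define $b$ and $\Sigma$ as in Lemma 2 for level $j-1$. All open candidates lie in $\Sigma$. Every candidate counted by $b$ is in $A^-$ or has been abandoned, so $b+\eta\le2(w(A^-)+\eta)$. Hence the round probes at most $2^dN$ cells, where $N$ is defined with $\delta=\varepsilon/(4j^2)$.

Let $X_j$ be the number of queries in round $j$, and let $\Lambda=\varepsilon^{-d-1}\log(2+w(C)/\eta)$. Lemmas 1 and 2 give $\mathbb E X_j=\mathcal O(2^{-j/2}\Lambda)$. Counting all cells gives $X_j=\mathcal O(2^{(d+1)j})$. Thus
$$\mathbb E[X\mathbf 1_E]=\mathcal O\Big(\Lambda\sum_{j\ge0}\min\{p\,2^{(d+1)j},\,2^{-j/2}\}\Big)=\mathcal O(\Lambda p^\theta),$$
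where we split the sum at $2^{j}=p^{-2\theta}$. ∎

### 5.1 Searching a set of candidates

If we only need to know whether a voter approves some member of a set, then the logarithm disappears.

**Lemma 3.** *For $S\subseteq C$ and an integer $t\ge0$, there is a procedure $\mathtt{search}(S,t)$ that makes $\mathcal O(1)$ queries in expectation and has one of three outcomes:*

- *it returns a level-$2t$ cell that contains a member of $S$ and lies in $A^*(v)$;*
- *it returns "none", in which case $A(v)\cap S=\varnothing$;*
- *it fails, in which case $|\min_{c\in S}h(c)|\le2\cdot4^{-t}$.*

*Proof.* Call a member of $S$ a *survivor* if it is not yet resolved as disapproved. In round $j=0,\dots,t$, probe every level-$j$ cell that contains a survivor. If some level-$2t$ cell containing a member of $S$ is resolved to lie in $A^*(v)$, return it. If there are no survivors, return "none". If neither has happened after round $t$, fail.

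Suppose that round $j$ ends without a return. Every survivor has $h(c)\le4^{-j}$. Moreover, no member of $S$ has $h(c)<-2\cdot4^{-j}$. Otherwise we would have $h<-4^{-j}$ throughout its level-$2t$ cell, and this cell would have been resolved. For $j=t$, this gives the stated condition for failure.

For $j\ge1$, apply Lemma 2 at level $j-1$, with unit weights on $S$, $\eta=1$, $\delta=1/2$ and $b_0=0$. If round $j+1$ is reached, then $b=0$ and all survivors lie in $\Sigma$. The $N$ cells miss weight at most $1/2$, so they contain all survivors. Round $j+1$ therefore probes $\mathcal O(2^{-j})$ cells in expectation. Rounds $0$ and $1$ probe $\mathcal O(1)$ cells, and Lemma 1 completes the proof. ∎

### 5.2 Policies and prices

A *policy* is a randomised procedure that interviews one voter and then places a *charge* in $[0,1]$ on each candidate. Its *cost* is its expected number of queries, and its *load* on $c$ is the expected charge on $c$. We will design charges so that small total charges certify proportionality. A standard minimax argument reduces the task of bounding all loads to that of bounding a weighted average. A *price vector* is a probability vector $\lambda$ on the candidates.

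**Lemma 4.** *Suppose that, for every price vector $\lambda$, some policy in a given family has $\sum_c\lambda_c\operatorname{load}(c)\le a$. Then, for every $a'>a$, some finite mixture of these policies has all loads below $a'$.*

*Proof.* Otherwise, the convex hull of the load vectors is disjoint from the open set $\{y:y_c<a'\text{ for all }c\}$. A separating hyperplane gives a price vector under which every policy has average load at least $a'$. ∎

The next lemma collects what we need to know about a voter once the prices are fixed. Let $|W|\le k$, $\delta\in(0,1/2]$ and $M\ge1$. By rounding prices to a geometric scale, we can partition $\{c\in W:\lambda_c\le M/(\delta k)\}$ into $H=\mathcal O(\delta^{-1}\log(M/\delta))$ *classes* $W_1,\dots,W_H$ such that
$$\lambda_c\le(1+\delta)\lambda_{c'}+\delta/k\quad\text{whenever $c$ and $c'$ are in the same class.}\tag{4}$$
We may also split each class into constantly many parts.

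**Lemma 5.** *There is a procedure $\mathtt{interview}(\lambda,\delta,M)$ that returns $W^-\subseteq A(v)\cap W$ and $U$ with $A(v)\setminus W\subseteq U\subseteq C\setminus W$, such that*
$$\lambda(U)\le(1+\delta)\lambda(A(v)\setminus W)+\frac\delta M,\qquad |A(v)\cap W_i|\le(1+\delta)|W^-\cap W_i|+\frac{\delta k}{MH}\quad(i\in[H]).$$
*Running it on an event of probability $p$ costs $\mathcal O(p^\theta\delta^{-d-2}\log^2(M/\delta))$.*

*Proof.* Apply Theorem 1 with accuracy $\delta$ to the restriction of $\lambda$ to $C\setminus W$, with $\eta=1/M$. Then apply it to unit weights on each class, with $\eta=k/(MH)$. ∎

## 6 Finding PJR+ Committees

We now present our main result.

**Theorem 2.** *For every $L$-smooth model, there is an algorithm that uses point and hull queries and, with probability 1, outputs a committee that provides PJR+. If $n\ge36k^3\ln m$, it asks each voter $\mathcal O(1)$ queries in expectation.*

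In this section, a policy for a set $W$ treats a voter in one of two ways. It may *assign* her to some $c\in A(v)\cap W$, and charge $1$ to $c$. Otherwise she is *unassigned*, and the policy charges $1$ to each member of a set $U$ with $A(v)\setminus W\subseteq U\subseteq C\setminus W$. Let
$$q=\frac1{k+1/2}.$$
Our goal is a set $W$ with $|W|\le k$ and a policy of constant cost whose loads are all at most $q$.

Briefly, we handle almost all voters with one call to $\mathtt{search}$. The rest are rare enough that we can afford $\mathtt{interview}$. That procedure has a constant relative error, so for these voters we need an assignment with constant slack. We obtain the slack from the randomness of the thresholds.

We first introduce some terminology. A *population* is a measure $\mu\le\mathcal D$, describing the voters selected by some randomised rule. Its mass is $|\mu|$. Costs and loads on $\mu$ are integrals with respect to $\mu$.

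Fix a constant level $j_0\ge1$ such that $\omega=2^{-j_0}$ satisfies $L\sqrt{2\omega}\le1/200$. We call the level-$j_0$ cells *blocks*. A voter *covers* a block if $h\le-\omega$ throughout it. In particular, if $h(c)\le-2\omega$, then she covers the block of $c$. A population is *spread* if, given the type, $R$ lies in any interval of length $2\omega$ with probability at most $1/100$.

**Definition 4.** Let $W'$ and $C'$ be disjoint sets of candidates. An *$\varepsilon$-plan* for $(\mu,W',C')$ is a decomposition
$$\mu=\mu_0+\sum_{c\in W'}\mu_c+\sum_{\text{blocks }B}\mu_B,$$
in which the voters in $\mu_c$ approve $c$, the voters in $\mu_B$ cover $B$, and:

1. $|\mu_c|\le(1-\varepsilon)q$ for every $c\in W'$;
2. $|\mu_B|+\sum_{c\in W'\cap B}|\mu_c|\le q\,|W'\cap B|$ for every block $B$;
3. every $c\in C'$ is approved by mass at most $(1-\varepsilon)q$ of $\mu_0$.

A plan may depend on the hidden parameters $(f,g,R)$. Nevertheless, it can be turned into a policy.

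**Lemma 6.** *Suppose that $(\mu,W',C')$ has an $\varepsilon$-plan, where $|W'|\le k$ and $0<\varepsilon\le1/4$. Then, in the election restricted to $W'\cup C'$, there is a policy for $W'$ whose loads on $\mu$ are at most $q$. It leaves mass exactly $|\mu_0|$ unassigned, and its cost on $\mu$ is $\mathcal O(|\mu|^\theta\varepsilon^{-d-2}\log^2(k/\varepsilon))$.*

*Proof.* The plan gives each voter a *label*: "direct in $B$" if she is in $\mu_c$ for some $c\in B$, "pooled in $B$" if she is in $\mu_B$, and "unassigned" otherwise.

Fix a price vector $\lambda$ on $W'\cup C'$, and let $\delta=\varepsilon/8$. Probe every block, and run $\mathtt{interview}(\lambda,\delta,k)$ with the classes split by block. Then draw a label from its conditional distribution under the plan, given this dialogue. The pair (dialogue, label) now has the same distribution as under the plan. We may therefore analyse any function of this pair as if the label came from the plan.

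- If the label is "pooled in $B$", then the probes have resolved that $B\subseteq A^*(v)$. We postpone this voter's assignment.
- If the label is "direct in $B$", we assign her to the cheapest member of $W^-\cap B$. Since $M=k$, the classes partition $W'$, and by Lemma 5 the set $W^-$ meets every class that $A(v)$ meets. So for a voter in $\mu_c$ this member exists, and by (4) its price is at most $(1+\delta)\lambda_c+\delta/k$.
- If the label is "unassigned", we charge the set $U$, which satisfies $\lambda(U)\le(1+\delta)\lambda(A(v)\cap C')+\delta/k$.

Without the pooled voters, the $\lambda$-average load is at most
$$(1+\delta)(1-\varepsilon)q+\delta/k\le(1-\varepsilon/2)q.$$
By Lemma 4, some mixture makes all these loads at most $q$. Mixing does not change the mass of any label. So, by condition 2, the unused capacity of $W'\cap B$ is at least the mass pooled in $B$. We assign each voter pooled in $B$ to a random member of $W'\cap B$, with probabilities proportional to the unused capacities. ∎

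The next lemma provides the slack. Either we can serve a spread population with seats to spare, or we can serve almost all of it without wasting any capacity.

**Lemma 7.** *Let $\mu$ be a spread population, let $S\subseteq C$, and let $J\ge1$. There is a set $W'\subseteq S$ such that one of the following holds:*

- **(a)** *$|W'|+J\le|\mu|/q$, and $(\mu,W',S\setminus W')$ has a $\frac14$-plan;*
- **(b)** *$(\mu,W',\varnothing)$ has a $\frac14$-plan with $|\mu_0|=|\mu|-q|W'|=\mathcal O(Jq)$.*

*Proof.* Since $\mu\le\mathcal D$, the conditional distribution of $R$ given the type has no atoms. Call a voter *low* or *high* according to whether $R$ is in the lower or the upper half of this distribution. Call her *top* if $R$ is in its highest quarter. If a low voter approves $c$, then so does every high voter of her type. Since $\mu$ is spread, every top voter of her type has $h(c)\le-2\omega$, and so covers the block of $c$.

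We start with $\mu_0=\mu$, and elect members of $S$ in up to three phases.

*Phase 1.* While some unelected $c$ is approved by mass at least $q/2$ of low voters in $\mu_0$, elect it. Remove mass $q/2$ of these voters from $\mu_0$. For each type, also remove the same mass of high voters as of low voters, proportionally from the whole upper half. This is possible because, for each type, the remaining low and high masses stay equal. The removed top voters have mass $q/4$, and we put them in $\mu_B$, where $B$ is the block of $c$. The other $3q/4$ form $\mu_c$.

Let $z=|\mu_0|$ at the end of this phase, and let $J_0=\mathcal O(1)$ be the number of blocks. If $z<3q(J+J_0)$, then (b) holds. Otherwise we continue with the remaining high voters, whose mass is $z/2$.

*Phase 2.* Consider the blocks in turn. Let $y$ be the mass of high voters in $\mu_0$ who cover the current block $B$. Elect $\lceil y/q\rceil$ further members of $S\cap B$, or all remaining ones if there are fewer. Move as many of these voters as possible to $\mu_B$, up to mass $q$ per new winner. This phase elects at most $z/(2q)+J_0$ candidates.

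Now no high voter in $\mu_0$ covers a block that contains an unelected member of $S$. So, if such a voter approves an unelected member, then the minimum of $h$ over the unelected members lies in $(-2\omega,0]$. Given her type, this confines $R$ to an interval of length $2\omega$. Such an interval holds at most a $1/50$ fraction of the upper half. Hence these voters have mass at most $z/100$.

*Phase 3.* While some unelected $c$ is approved by mass at least $q/4$ of high voters in $\mu_0$, elect it, and move mass $q/4$ of them to $\mu_c$. This phase elects at most $z/(25q)$ candidates.

Every unelected member of $S$ is now approved by mass less than $q/2+q/4$ of $\mu_0$, so we have a $\frac14$-plan. Phase 1 elected $(|\mu|-z)/q$ candidates. The other two phases elected at most $0.54\,z/q+J_0\le z/q-J$. Thus (a) holds. ∎

**Lemma 8.** *There are a set $W\subseteq C$ with $|W|\le k$ and a policy for $W$ of cost $\mathcal O(1)$ whose loads are all at most $q$.*

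*Proof.* Let $t=\lceil\frac2\theta\log_2\log_2(k+3)\rceil$ and $\zeta=2^{-t}$. We call the level-$2t$ cells *bins*. Their number $J$ is at most polylogarithmic in $k$. Each voter is independently *reserved* with probability $\rho=\min\{1,400L\zeta\}$.

*Stage 1: most voters.* We first compute a schedule from $\mathcal D$, without any queries, by a process reminiscent of simultaneous eating [4]. Time $\tau$ runs from $0$ to $1$, and $S_\tau$ is the set of candidates not yet elected. Each bin $Q$ fills at rate
$$(1-\rho)\Pr[\mathtt{search}(S_\tau,t)\text{ returns }Q].$$
Whenever the content of a bin reaches $q$, we elect one of its unelected candidates and empty the bin. Such a candidate exists, because a bin fills only while it contains one, and it loses one only when it is emptied. Let $W^{(1)}$ be the set elected by time $1$. Let $F$ consist of one unelected candidate from each bin that is nonempty at time $1$.

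A voter who is not reserved draws $\tau$ uniformly from $[0,1]$, and we run $\mathtt{search}(S_\tau,t)$ on her. This has cost $\mathcal O(1)$.

- If the outcome is "none", she approves nobody outside $W^{(1)}$. She is unassigned, with $U=\varnothing$.
- If the outcome is a bin, she is assigned to the next candidate elected from that bin after time $\tau$. If there is no such candidate, she is *waiting*.
- If the search fails, she passes to Stage 2.

Each member of $W^{(1)}$ has load exactly $q$, and the waiting voters of each bin have mass less than $q$.

*Stage 2: reserved and failed voters.* Let $\mu$ be the population of these voters. By (1), the search fails with probability at most $2L\zeta$ for each type, so $|\mu|=\mathcal O(\zeta)$. Moreover, $\mu$ is spread. This is immediate if $\rho=1$. Otherwise, an interval of length $2\omega$ has conditional probability at most $(\rho/200+2L\zeta)/\rho=1/100$.

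Apply Lemma 7 with $S=C\setminus(W^{(1)}\cup F)$ to obtain a set $W^{(2)}$, and turn the plan into a policy by Lemma 6. By the choice of $t$, this costs $\mathcal O(\zeta^\theta\log^2(4k))=\mathcal O(1)$.

In case (a), let $W=W^{(1)}\cup W^{(2)}\cup F$, and assign each waiting voter to the member of $F$ in her bin. All loads are at most $q$. Also $q|W|\le q|W^{(1)}|+|\mu|\le1$, so $|W|\le k$, and we are done.

*Stage 3: the last seats.* In case (b), the members of $F$ remain unelected. Let $\mu'$ consist of the waiting voters and the voters left unassigned by the policy of Stage 2. Then
$$|\mu'|=\mathcal O(Jq)\qquad\text{and}\qquad|\mu'|\le1-q\big(|W^{(1)}|+|W^{(2)}|\big).$$
Hence $k'=\lceil|\mu'|/q-1/2\rceil$ satisfies $k'=\mathcal O(J)$ and $0\le k'\le k-|W^{(1)}|-|W^{(2)}|$.

Put $\varepsilon=1/(4(k'+1))$. While some unelected $c$ is approved by mass at least $(1-\varepsilon)q$ of what remains of $\mu'$, elect it and move exactly this mass to $\mu'_c$. The resulting set $W^{(3)}$ has at most $k'$ members, because
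$$(k'+1)(1-\varepsilon)q=(k'+3/4)q>|\mu'|.$$
Let $W=W^{(1)}\cup W^{(2)}\cup W^{(3)}$. We have built an $\varepsilon$-plan for $(\mu',W^{(3)},C\setminus W)$. Lemma 6 turns it into a policy of cost
$$\mathcal O\big((J/k)^\theta J^{d+2}\log^2(4kJ)\big)=\mathcal O(1).$$
Each candidate is charged in only one stage, so all loads are at most $q$. ∎

We can now prove Theorem 2.

> **Algorithm 2:** Finding a PJR+ committee
>
> 1. Take $W$ and the policy from Lemma 8, and apply the policy independently to every voter.
> 2. If every candidate has total charge less than $n/k$, output any committee containing $W$.
> 3. Otherwise, ask every voter about every candidate, and output a committee given by Fact 1.

*Proof of Theorem 2.* The output of step 3 provides PJR+. Suppose that the algorithm stops in step 2. Consider a group of at least $\ell n/k$ voters who approve a candidate $c$ outside the committee. Each unassigned member of the group charges $c$, so fewer than $n/k$ members are unassigned. Thus more than $(\ell-1)n/k$ are assigned to winners that they approve. Each winner receives fewer than $n/k$ voters, so the group approves at least $\ell$ winners.

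The total charge on a candidate is a sum of independent indicators, with mean at most $nq$. Since $n/k=nq(1+\frac1{2k})$, a Chernoff bound shows that it reaches $n/k$ with probability at most
$$\exp\!\big(-nq/(12k^2)\big)\le\exp\!\big(-n/(18k^3)\big)\le m^{-2}.$$
So step 3 is executed with probability at most $1/m$, and it adds at most one expected query per voter. ∎

## 7 Finding Core-Stable Committees

Let $\alpha=\Pr[A(v)=\varnothing]$.

**Theorem 3.** *For every $L$-smooth model and every $\varepsilon\in(0,1]$, there is an algorithm that uses point and hull queries and whose output, with probability 1, is in the $(1+\varepsilon)$-core and provides $(1+\varepsilon)$-EJR+. If $\varepsilon\le\alpha+1/k$, the output is in the core and provides EJR+. If $n$ is at least a sufficiently large constant times $k\varepsilon^{-2}\log m$, the algorithm asks each voter $\mathcal O(\varepsilon^{-d-3})$ queries in expectation.*

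Thus, in a large electorate, the exact core never needs more than $\mathcal O(k^{d+3})$ queries per voter. It needs only $\mathcal O(1)$ if $\alpha$ is bounded below by a positive constant. This happens, for example, if $f(0)=0$ and $R$ is an independent standard Gaussian.

In this section, a policy for a committee $W$ produces a *report* $(P,U)$, where $P\subseteq A(v)\cap W$ and $A(v)\setminus W\subseteq U\subseteq C\setminus W$. The report charges $1/(|P|+1)$ to each member of $P\cup U$. The following is the argument of [2], applied to reports.

**Lemma 9.** *If every candidate has total charge less than $\gamma n/k$, then $W$ is in the $\gamma$-core and provides $\gamma$-EJR+.*

*Proof.* If $|A(v)\cap T|>|A(v)\cap W|$, then
$$|T\cap(P\cup U)|\ge|A(v)\cap T|-|(A(v)\cap W)\setminus P|\ge|P|+1 .$$
So $v$ charges at least $1$ to $T$, and there are fewer than $\gamma|T|n/k$ such voters. Similarly, a voter who approves $c\notin W$ and fewer than $\ell$ winners charges at least $1/\ell$ to $c$. ∎

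Fact 1 gives ideal reports, which we use only in the analysis. The proof is in Appendix B.

**Lemma 10.** *There are a committee $W$ and a random report $(P^0,U^0)$, with $U^0=A(v)\setminus W$, whose loads are all at most $(1-\alpha)/(k+1)$.*

We will see that most voters who approve a loser have $|P^0|=\Omega(k)$. For them, $\mathtt{interview}$ with a constant $M$ is accurate enough. We do not know $P^0$, so we double $M$ until we find a sufficiently cheap report.

*Proof of Theorem 3.* Take $W$ from Lemma 10. First run $\mathtt{search}(C\setminus W,\lceil\log_2k\rceil)$. If it returns "none", use the report $(\varnothing,\varnothing)$. Otherwise, call the voter *active*. Let $M^0$ be the least of $1,2,4,\dots$ that is at least $k/(|P^0|+1)$.

*Step 1: $M^0$ is usually small.* Let $1\le x<k$ and $t=\lfloor(\log_2x)/(2d+1)\rfloor$. Choose one loser in each level-$2t$ cell that contains a loser. An active voter has $\min_{c\notin W}h(c)\le2\cdot4^{-t}$. Hence either the event in (1) holds for $S=C\setminus W$, or she approves one of the $\mathcal O(4^{dt})$ chosen losers.

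For each loser $c$, Lemma 10 and Markov's inequality give
$$\Pr\big[c\in A(v)\text{ and }k/(|P^0|+1)>x\big]\le1/x.$$
So the probability that a voter is active and has $k/(|P^0|+1)>x$ is $\mathcal O(2^{-t}+4^{dt}/x)=\mathcal O(x^{-1/(2d+1)})$. For $x\ge k$ this probability is zero. Since $\theta<1/(2d+1)$, we obtain
$$\mathbb E\big[(M^0)^\theta\,\mathbf 1_{\text{active}}\big]=\mathcal O(1).\tag{5}$$

*Step 2: a policy for given prices.* Fix a price vector $\lambda$ and $\delta\in(0,1/6]$. The *price* of a report is $\lambda(P\cup U)/(|P|+1)$. For an active voter, run $\mathtt{interview}(\lambda,\delta,M)$ for $M=1,2,4,\dots$. Each call offers the reports $(P,U)$ with $P\subseteq W^-$. Stop as soon as the cheapest report offered so far has price at most $\delta M^\theta/k$, or $M\ge k$. Use the cheapest report offered.

Consider the call with $M=M^0$, and let $u=|P^0|+1\ge k/M$. Form $P$ by taking $\min\{|P^0\cap W_i|,|W^-\cap W_i|\}$ members of $W^-$ from each class $W_i$. At most $\delta k/M$ winners belong to no class. By Lemma 5, in class $i$ we lose at most $\delta|P^0\cap W_i|+\delta k/(MH)$ members relative to $P^0$. Hence $|P|+1\ge(1-3\delta)u$. By (4) and Lemma 5,
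$$\lambda(P\cup U)\le(1+\delta)\lambda(P^0\cup U^0)+2\delta u/k.$$
Let $\pi^0$ be the price of $(P^0,U^0)$. This call therefore offers a report of price at most
$$\pi^1=\frac{(1+\delta)\pi^0+2\delta/k}{1-3\delta},\qquad\text{where}\qquad\mathbb E\,\pi^1\le\frac{1-\alpha+\mathcal O(\delta)}{k+1}.$$
If we stop before this call, then the price is at most $\delta(M^0)^\theta/k$. By (5), the expected price of the final report is at most $(1-\alpha+\mathcal O(\delta))/(k+1)$. This expected price is exactly the $\lambda$-average load.

*Step 3: cost.* We continue beyond $M$ only if the voter is active and either $M^0>M$ or $\pi^1>\delta M^\theta/k$. By (5) and Markov's inequality, this has probability $\mathcal O(M^{-\theta}/\delta)$. By Lemma 5, the cost is
$$\mathcal O\Big(\sum_{i\ge0}(2^{-\theta i}/\delta)^\theta\,\delta^{-d-2}\log^2(2^i/\delta)\Big)=\mathcal O(\delta^{-d-3}).$$

*Step 4: verification.* Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$. Lemma 4 gives a policy of cost $\mathcal O(\varepsilon^{-d-3})$ whose loads are at most $(1-\alpha+\varepsilon/2)/(k+1)$. Apply it independently to all voters. Output $W$ if all total charges are below $(1-\alpha+\varepsilon)n/(k+1)$. Otherwise, elicit all ballots and use Fact 1.

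By Lemma 9, the output has the required properties with
$$\gamma=\max\Big\{1,\ \frac{(1-\alpha+\varepsilon)k}{k+1}\Big\}.$$
This is at most $1+\varepsilon$, and it equals $1$ if $\varepsilon\le\alpha+1/k$. By a Chernoff bound, verification fails with probability at most $m\exp(-\Omega(\varepsilon^2n/k))\le1/m$. So full elicitation adds at most one expected query per voter. ∎

## 8 Lower Bounds

Finally, we show that smooth convex losses alone do not suffice, and that random thresholds cannot replace the random vector $g$. The bounds apply to randomised algorithms that know the distribution and may put *arbitrary* yes/no questions to individual voters.

**Theorem 4.** *Let $d\ge2$, and let $L$ and $k$ be sufficiently large in terms of $d$. In each of the following cases there are a candidate set and a distribution such that, for all sufficiently large $n$, every algorithm that provides JR with probability 1 makes the stated expected number of queries per voter, on average over the voters.*

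- **(a)** *For any $m\ge64k$: $\Omega(m/k)$ queries, with a distribution that satisfies (S1).*
- **(b)** *For $d\ge6$: $\Omega(k^{(d-5)/2})$ queries, with a distribution that satisfies (S1) and (S3).*

*Proof.* Place the candidates on the sphere of radius $1/2$ about $o=(\frac12,\dots,\frac12)$, at pairwise distances at least $2r$. There is room for $\Theta(r^{1-d})$ of them. Let $\psi$ be a smooth function supported in the open unit ball, with $\psi(0)=1$. Choose a constant $a>0$ with $a\|\nabla^2\psi\|\le1$ everywhere. For $S\subseteq C$, define
$$f_S(x)=\frac{|x-o|^2}2-\frac18-ar^2\sum_{c\in S}\psi\Big(\frac{x-c}r\Big).$$
The eigenvalues of its Hessian lie in $[0,2]$, and it satisfies (S1). It equals $-ar^2$ on $S$ and $0$ on $C\setminus S$.

Voter $v$ has $f=f_{S_v}$ and $g=0$, where $S_v$ contains each candidate independently with probability $p=1/(8k)$. If $-ar^2\le R<0$, her ballot is $S_v$, and we call her *engaged*. If $R<-ar^2$, her ballot is empty.

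For (a), choose $r$ small enough to fit $m$ candidates, and let $R=-ar^2$. For (b), let $ar^2=16/k$ and $m=\Theta(k^{(d-1)/2})$, and let $R$ be uniform on $[-1,0)$. In both cases, the number $n'$ of engaged voters is at least $8n/k$ with probability tending to $1$.

Condition on such an outcome of the thresholds, on the functions of the other voters, and on the algorithm's random bits. Only finitely many profiles $(S_v)$ remain, each with positive probability. So, for almost every conditioning, the algorithm is correct on all of them. Call a profile *typical* if every candidate is approved by at most $2pn'$ voters. For large $n$, this has probability at least $3/4$.

Fix a complete sequence of answers, and let $W$ be the corresponding output. The profiles consistent with these answers form a product set $\prod_v\mathcal F_v$. Let $U_v$ be the union of the sets in $\mathcal F_v$ that are disjoint from $W$. Each candidate lies in fewer than $n/k\le n'/8$ of the sets $U_v$, as otherwise $W$ would violate JR on some consistent profile. Hence at most $n'/4$ engaged voters have $|U_v|>m/2$.

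In a typical profile, at most $2pn'k=n'/4$ voters approve a member of $W$. So in a typical consistent profile, at least $n'/2$ engaged voters have $S_v\subseteq U_v$ and $|U_v|\le m/2$. By a union bound over the set of these voters, the probability that the profile is typical and gives these answers is at most
$$2^{n'}(1-p)^{mn'/4}\le2^{-n'(m/(32k)-1)}.$$

There are at most $2^T$ complete answer sequences of length at most $T$. Take $T=n'(m/(32k)-1)-2$. Then, with probability at least $1/2$, the algorithm makes more than $T$ queries. This is $\Omega(\frac{n'}n\cdot\frac mk)$ per voter, which gives both bounds. ∎

## 9 Conclusion and Future Work

In the worst case, elicitation in the $d$-REV model can require a number of queries per voter that is linear in $m/k$, already in the plane. For smooth losses with a random affine perturbation, a known distribution and a large electorate, constantly many queries per voter certify PJR+ and any fixed approximation of the core.

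The main question left open is whether exact EJR+, or the exact core, can be certified with constantly many queries when $\alpha=0$. In that case our bound is independent of $m$, but polynomial in $k$. Lemma 7 creates slack for PJR+ by letting tolerant voters share the cost of candidates approved by less tolerant voters of the same type. We do not know an analogue for these stronger axioms.

Our constants grow at least exponentially with $d$, and we have not tried to optimise them. It would also be useful to compute the policies efficiently, and to learn the distribution during the election, as is possible for boxes [20].

# Appendix

## A Proof of Lemma 1

Write $A^*=A^*(v)$. Two hull queries with distinct single points detect whether $A^*$ is empty, in which case every point is resolved. Assume that it is not.

**Two tests.** The intersection of $I^d$ with a halfspace is a polytope. So, for $y\in\mathbb B$, binary search with hull queries determines $\max_{x\in A^*}\langle y,x\rangle$ up to error $\xi$ in $\mathcal O(\log(2/\xi))$ steps. If $Q$ is a cube or a point, then
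$$\operatorname{dist}(Q,A^*)=\max_{y\in\mathbb B}\Big(\min_{x\in Q}\langle y,x\rangle-\max_{x\in A^*}\langle y,x\rangle\Big),$$
and the objective is concave in $y$. A concave function given by an oracle for its approximate values can be maximised over a ball, up to error $\xi$, in oracle time polynomial in $\log(1/\xi)$ [7, Theorem 4.3.13]. Hence $(\log(2/\xi))^{\mathcal O(1)}$ hull queries suffice for each of the following tests. Their guarantees hold for every nonempty compact convex set $A^*\subseteq I^d$.

- $\mathtt{far}(Q)$: if it accepts, then $Q\cap A^*=\varnothing$. If it rejects, then $\operatorname{dist}(Q,A^*)\le\xi$.
- $\mathtt{deep}(x)$: if it accepts, then $x\in A^*$. If it rejects, then $x+\xi\mathbb B\not\subseteq A^*$.

The first test is immediate. For the second, estimate the distances from the points $x\pm\xi e_i$ to $A^*$ up to error $\xi/(4\sqrt d)$. Accept if all estimates are at most $\xi/(4\sqrt d)$. The test accepts whenever $x+\xi\mathbb B\subseteq A^*$. If $x\notin A^*$, a separating hyperplane shows that one of these points is at distance more than $\xi/\sqrt d$ from $A^*$, so the test rejects.

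**The probe.** Let $s=2^{-j}$ and $\tau=s^2/20$. Write $iQ$ for the cube with the same centre as $Q$ and $i$ times its side. Let $a$ be the linearisation of $h$ at this centre. By (S1), for a small enough constant $\kappa$ we have $11Q\subseteq I^d$ and $|h-a|\le\tau$ on $9Q$. Both $h$ and $a$ are $2L$-Lipschitz. Put $\xi=\min\{\kappa s/2,\tau/(4L)\}$. Then
$$\mathtt{deep}(x)\text{ accepts every }x\in9Q\text{ with }a(x)\le-2\tau.\tag{6}$$

Given an accepted and a rejected point, bisection finds an accepted point $p$ and a rejected point $p'$ on the segment between them, with $|p-p'|\le\xi$. The probe does the following.

1. Run $\mathtt{far}(Q)$, and run $\mathtt{deep}$ on all vertices of $3Q$ and $9Q$.
2. Bisect every edge of $9Q$ that has one accepted and one rejected endpoint.
3. If $3Q$ has both an accepted and a rejected vertex, bisect the segment between one such pair.

This takes $(j+2)^{\mathcal O(1)}$ queries. Let $K$ be the convex hull of the accepted points. Every convex set consistent with the answers contains $K$.

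**Approved points.** We claim that $K$ contains the polytope $9Q\cap\{a\le-3\tau\}$. Let $y$ be a vertex of this polytope. If $y$ is a vertex of $9Q$, it is accepted by (6). Otherwise, $y$ lies on an edge $[y_0,y_1]$ of $9Q$ with
$$a(y_0)<a(y)=-3\tau<a(y_1),$$
and $y_0$ is accepted. If $y_1$ is accepted too, then $y\in K$. If not, the edge was bisected. By (6) we have $a(p')>-2\tau$, so $a(p)>-3\tau$ and $y\in[y_0,p]\subseteq K$. This proves the claim. In particular, every $x\in Q$ with $h(x)<-s^2$ is resolved.

**Disapproved points.** Let $x\in Q$ satisfy $h(x)>s^2$, so that $a(x)>19\tau$. If $\mathtt{far}(Q)$ accepts, then $x$ is resolved. Otherwise, some $x_0\in Q$ is within $\xi$ of $A^*$, so $a(x_0)\le2\tau$. The point $2x_0-x$ lies in $3Q$ and satisfies $a(2x_0-x)<-15\tau$. Hence $3Q$ has a vertex with $a<-15\tau$, which is accepted, and a vertex with $a>19\tau$, which is rejected.

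Step 3 therefore finds a rejected point $p'\in3Q$ within $\xi$ of $A^*$, and so $a(p')\le2\tau$. The point $y=2p'-x$ lies in $7Q$ and has $a(y)<-15\tau$. By the claim above, $y+2\xi\mathbb B\subseteq K$. A consistent convex set containing $x$ would thus contain
$$\tfrac12\big(x+y+2\xi\mathbb B\big)=p'+\xi\mathbb B,$$
which contradicts the rejection of $p'$. So $x$ is resolved. ∎

## B Proof of Lemma 10

Voters with empty ballots use the report $(\varnothing,\varnothing)$, so we may assume that $\alpha<1$. Consider the distribution of $A(v)$ conditioned on being nonempty. Approximate it by distributions with the same support and rational probabilities, and view each of these as a finite election. Apply Fact 1 to these elections, with $Q/n$ tending to $1/(k+1)$. By averaging, we may assume that voters with equal ballots have equal reserves and payments.

Along a subsequence, the committee $W$ is constant, and the reserves and payments converge. This gives $r(A)$ and $p_c(A)\in[0,r(A)]$ for each ballot $A$ in the support, with $r(A)+\sum_{c\in A\cap W}p_c(A)=1$. Under the conditional distribution,
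$$\mathbb E\,p_c(A)\le\frac1{k+1}\quad(c\in W),\qquad\mathbb E\big[r(A)\mathbf 1_{c\in A}\big]\le\frac1{k+1}\quad(c\notin W),$$
where $p_c(A)=0$ if $c\notin A$.

Fix a ballot $A$, and note that $r=r(A)>0$. Let $P$ contain each $c\in A\cap W$ independently with probability $p_c/r$. Then $\mathbb E[r(|P|+1)]=1$, so we can define $P^0$ by reweighting the distribution of $P$ by the factor $r(|P|+1)$. The report $(P^0,A\setminus W)$ has expected charge $r$ on each approved loser, and $r\Pr[c\in P]=p_c$ on each approved winner $c$. Multiplying by the probability $1-\alpha$ of a nonempty ballot gives the result. ∎
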